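# The Price of Clustering: Sharp Dimension-Free Guarantees for Diversified Label Sampling with Rough Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

How much accuracy is lost by labeling cluster centers instead of the best possible nodes? We answer this question for noiseless Gaussian process regression on propagated node features, with a Matérn prior of smoothness $0<\nu<1$. Cluster the features with a truncated distance raised to the power $2\nu$, and label the $B$ optimal centers. Over all weighted data sets in all dimensions, the worst-case ratio of their mean squared error to that of the best $B$ labels is

$$(1+o(1))\;2\,\Gamma(1-\nu)\left(\frac{\ln B}{\pi}\right)^{\nu}\qquad (B\to\infty).$$

For the Laplace kernel this is $(2+o(1))\sqrt{\ln B}$. The result follows from a sharp, dimension-free comparison between the posterior variance of a node and its distance to the nearest label. We also prove that the same $B$ labels are within $O((\ln B)^\nu)$ of any $B$ linear measurements. With $\nu=1/2$, this bound holds as well for fixed-depth ReLU neural tangent kernels with bias on unit-norm features. For the Gaussian kernel no such guarantee exists, even in the plane.

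## 1 Introduction

When is clustering the right way to spend a labeling budget? Active learning methods for graph neural networks (GNNs) often propagate the node features over the graph, cluster the resulting vectors, and label one node per cluster. This is the whole of FeatProp [WXS+19]. It is also the initial stage and the diversification step of ScatterSample [DIA+22].

Dai et al. [DIA+22] support diversification with a Gaussian process (GP) analysis. Their theorem compares two particular sampling rules on well-separated clusters of one-dimensional features. It leaves open how clustering compares with the *best* choice of labels, and what happens for high-dimensional features with no cluster structure.

**Challenges of analyzing diversified sampling.** A small clustering cost clearly implies a small error. The difficulty is the converse: another design might predict well from labels that are all far away.

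- *Challenge 1:* The bound must not depend on the dimension. Classical lower bounds on the posterior variance deteriorate as the dimension grows, and some deterioration is real. Lévy showed that Brownian motion indexed by a Hilbert space is determined by its values on any ball [Lév62].
- *Challenge 2:* The bound must hold without separation. Labels may lie arbitrarily close together, at many scales, and their differences carry information.

**Our approach.** We measure how quickly Lévy's determinism sets in as the number of labels grows. A random projection argument shows that $B$ labels cannot detect a Lipschitz perturbation of size much below $B^{-1/2}$. This reduces the question to an extremal problem for analytic functions of one variable. One Blaschke product then gives both the lower bound and a matching configuration of labels.

**Our Contributions.** Write

$$P_\nu(B)=2\,\Gamma(1-\nu)\,(\ln B/\pi)^{\nu}.$$

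All results concern GP regression with noiseless labels.

- **Insight:** For Matérn priors with $\nu<1$, uncertainty is determined by the distance to the nearest label, up to a factor $(1+o(1))P_\nu(B)$ in every dimension. The constant is sharp (Theorem 5.1).
- **Exact price:** For these priors, the worst-case approximation ratio of optimal clustering, with the objective matched to the prior, is $(1+o(1))P_\nu(B)$ (Theorem 5.2).
- **Spectral guarantee:** For a wider class of rough priors, $B$ cluster centers are within $O((\ln B)^\nu)$ of the best rank-$B$ approximation, with no extra labels (Theorem 5.3). The class includes fixed-depth ReLU tangent kernels with bias on the sphere.

## 2 Related Work

This section reviews guarantees for geometric sampling and the closest results on GPs and kernel matrices.

**Active learning by clustering:** Sener and Savarese [SS18] and Wu et al. [WXS+19] bound the loss from above by a $k$-center or $k$-medoids objective. These bounds do not compare the selected labels with optimal ones. Distance-based designs are known to be optimal in the limit of vanishing correlation [JMY90]. On convex domains of fixed dimension, distances characterize good sampling points for Sobolev functions [KS24]. Spigler, Geiger and Wyart [SGW20] relate kernel learning curves to nearest-neighbor distances through experiments and an analysis on lattices.

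**Lower bounds on uncertainty:** A lower bound on the conditional variance in terms of distance is called strong local nondeterminism. Pitt [Pit78] proved it for fractional Brownian fields on $\mathbb R^d$. Related estimates for kernel matrices appear in [NW91, Bal92, Sch95]. These are fixed-dimension theories. To our knowledge, the sharp dimension-free law of Theorem 5.1 is new.

**Nyström approximation:** The error of a label set is the trace error of a Nyström approximation. For general kernels, $B$ columns achieve $B+1$ times the best rank-$B$ error, and this factor is optimal [DRVW06]. Constant factors are possible with more columns [GS12]. Zhang, Tsang and Kwok [ZTK08] bound the Nyström error by a clustering cost. Oglic and Gärtner [OG17] give a relative bound for kernel $k$-means++ landmarks, with a factor that depends on the data set. For rough kernels, Theorem 5.3 replaces $B+1$ by $O((\ln B)^\nu)$.

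**Techniques:** We use low-dimensional random projections as in [Mat90], a Whitney-type extension, and a variant of Newman's rational product [New64]. Prediction from spherical averages goes back to Lévy. The rounding in Appendix D adapts the $k$-median rounding of Charikar, Guha, Tardos and Shmoys [CGTS02].

## 3 Preliminaries

**Problem Statement.** Let $\hat A$ be the normalized adjacency matrix of a graph and $X$ its feature matrix. The propagated features are the rows of $\hat A^kX$. The graph enters only through these vectors, and we make no assumption on them. We therefore identify the nodes with a finite set $V\subset\mathbb R^d$, with weights $\mu_x\ge0$. Nodes with equal features are merged and their weights added. Features are measured in units of the kernel's length scale.

The labels are the values of a centered GP $f$ with covariance $K$. For $S\subset V$, set

$$\sigma_S^2(x)=\operatorname{Var}\big(f(x)\mid f(y),\,y\in S\big),\qquad \mathrm{MSE}(S)=\sum_{x\in V}\mu_x\,\sigma_S^2(x).$$

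**Active Learning.** The best error with budget $B$ is $\mathrm{OPT}_B=\min_{|S|\le B}\mathrm{MSE}(S)$. Adaptive or randomized rules cannot do better in expectation. Given the transcript of such a rule, the posterior variance is $\sigma_S^2$ for the set $S$ that it queried.

A stronger benchmark observes $B$ arbitrary linear combinations of the labels. By the Eckart–Young theorem, its optimal error is $\tau_B$, the sum of all but the $B$ largest eigenvalues of $(\sqrt{\mu_x}\,K(x,y)\sqrt{\mu_y})_{x,y\in V}$. Thus $\tau_B\le \mathrm{OPT}_B$.

## 4 Method: matched clustering

### 4.1 Selecting nodes for a known prior

Fix $0<\nu<1$ and define

$$\omega(x,y)=\min(1,\|x-y\|)^{2\nu},\qquad \mathrm{cost}(S)=\sum_x\mu_x\,\omega(x,S),\qquad Q_B=\min_{|S|\le B}\mathrm{cost}(S).$$

Here $\omega(x,S)=\min_{y\in S}\omega(x,y)$ and $\omega(x,\emptyset)=1$.

> **Algorithm 1 (matched clustering).**
> 1. Compute the propagated features.
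> 2. Find $S\subset V$ with $|S|\le B$ and $\mathrm{cost}(S)\le\lambda Q_B$.
> 3. Label $S$ and predict with the posterior mean.

For $\nu=1/2$ this is the objective of FeatProp, truncated at the length scale. For $\nu\le1/2$ the function $\omega$ is a metric, so local search achieves $\lambda=3+\varepsilon$ in polynomial time [AGK+04]. In that range one can also compute a single ordering of the nodes in which every prefix has $\lambda=O(1)$ [MP03].

### 4.2 Selecting nodes for an unknown prior

Suppose the graph has $N$ nodes of equal weight, before merging. The $B$-center problem with $z$ outliers asks for $B$ centers that cover all but $z$ nodes with the smallest radius. It has a polynomial-time $3$-approximation [CKMN01]. Following the idea of simultaneous approximation in [KK06], we combine several values of $z$.

> **Algorithm 2 (model-agnostic clustering).**
> 1. For each $z\in\{0,1,2,4,\dots\}$ with $z<N$, compute a $3$-approximate set of $B$ centers with $z$ outliers.
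> 2. Label the union of these sets.

This uses at most $B(2+\log_2N)$ labels and needs neither $\nu$ nor the length scale.

## 5 Theoretical analysis

### 5.1 Analysis setup

Let

$$\rho(s)=\frac{\nu\,s^{-1-\nu}}{2\,\Gamma(1-\nu)},\qquad K_{s_0}(x,y)=\int_{s_0}^\infty e^{-s\|x-y\|^2}\rho(s)\,ds\quad(s_0>0).$$

The normalization gives $2\int_0^\infty(1-e^{-sr^2})\rho(s)\,ds=r^{2\nu}$.

**Definition.** A prior is *$(\nu,s_0,A)$-rough* if $K-K_{s_0}$ is positive semidefinite on $V$ and, for all $x,y\in V$,

$$\mathbb E f(x)^2\le A,\qquad \mathbb E\big(f(x)-f(y)\big)^2\le A\|x-y\|^{2\nu}.$$

There are two main examples.

- **Matérn prior.** With a suitable unit of length, the Matérn kernel of smoothness $\nu$ is
$$K(x,y)=\int_0^\infty e^{-s\|x-y\|^2}e^{-\kappa/s}\rho(s)\,ds,$$
where $\kappa$ is fixed by $K(x,x)=1$. For $\nu=1/2$ it is the Laplace kernel $e^{-\|x-y\|/2}$. For every $s_0$, the kernel $e^{\kappa/s_0}K$ is $(\nu,s_0,e^{\kappa/s_0})$-rough.
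- **Neural tangent prior.** Apply a fully connected ReLU network with bias to propagated features of unit norm. A constant multiple of its tangent kernel is $(\frac12,1,A)$-rough. Here $A$ depends only on the depth and the bias scale (Appendix A).

Multiplying $K$ by a constant does not change any error ratio.

### 5.2 Uncertainty vs distance

**Theorem 5.1.** *Let $0<\nu<1$.*

*(i) For every $(\nu,s_0,A)$-rough prior, every node $x$ and every set $S$ of at most $B$ nodes,*

$$\frac{1-o(1)}{P_\nu(B)}\;\omega(x,S)\;\le\;\sigma_S^2(x)\;\le\;A\,\omega(x,S).$$

*The term $o(1)$ tends to zero as $B\to\infty$, at a rate depending only on $\nu$ and $s_0$.*

*(ii) For the Matérn prior these inequalities hold with $A=1$, and the lower bound is sharp. There are sets $S\subset\mathbb R^B$ with $|S|\le B$, $\omega(0,S)=1$ and $\sigma_S^2(0)\le(1+o(1))/P_\nu(B)$.*

The proof is in Appendices B and C. For the Laplace kernel and a node at distance $r\le1$ from its nearest label, it says that the uncertainty lies between about $r/(2\sqrt{\ln B})$ and $r$.

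The upper bound is achieved by copying the nearest label, or by predicting zero when no label is within distance $1$. So under a Matérn prior the Bayes predictor improves on this rule by at most $(1+o(1))P_\nu(B)$. The statement is pointwise, so it also applies to learning curves with independent samples from any distribution.

### 5.3 Clustering vs optimal labels

**Theorem 5.2.** *For the Matérn prior with $0<\nu<1$, the output of Algorithm 1 satisfies*

$$\mathrm{MSE}(S)\le(1+o(1))\,\lambda\,P_\nu(B)\,\mathrm{OPT}_B,$$

*uniformly over dimensions, node sets and weights. Conversely, there are instances on which the unique minimizer of the clustering cost has $\mathrm{MSE}(S)\ge(1-o(1))P_\nu(B)\,\mathrm{OPT}_B>0$.*

For the upper bound, let $S^*$ attain $\mathrm{OPT}_B$. Theorem 5.1 gives

$$\mathrm{MSE}(S)\le\mathrm{cost}(S)\le\lambda\,\mathrm{cost}(S^*)\le(1+o(1))\,\lambda P_\nu(B)\,\mathrm{MSE}(S^*).$$

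The converse is proved in Section 6. The next theorem replaces $\mathrm{OPT}_B$ by the stronger benchmark.

**Theorem 5.3.** *For every $(\nu,s_0,A)$-rough prior with $0<\nu<1$ and every $B\ge2$,*

$$\frac{\tau_B}{A}\;\le\; Q_B\;\le\; C\,(\ln B)^\nu\,\tau_B,\qquad C=C(\nu,s_0).$$

*Hence Algorithm 1 satisfies $\mathrm{MSE}(S)\le CA\lambda(\ln B)^\nu\tau_B$.*

The proof is in Appendix D. The same $B$ appears on both sides, and neither $d$ nor $|V|$ appears. The order $(\ln B)^\nu$ cannot be improved, because the instances of Theorem 5.2 have $Q_B\ge\mathrm{MSE}(S)\ge(1-o(1))P_\nu(B)\tau_B$.

### 5.4 Model-agnostic sampling and MaxUncertainty

**Corollary 5.4.** *Let the $N$ nodes have equal weight and let $B\ge2$. The output $S$ of Algorithm 2 satisfies $\mathrm{MSE}(S)\le 18\,CA(\ln B)^\nu\tau_B$, with $C=C(\nu,s_0)$ from Theorem 5.3. This holds simultaneously for all length scales and all $(\nu,s_0,A)$-rough priors with $0<\nu<1$.*

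*Proof.* Fix a set $O$ of at most $B$ nodes and a radius $r$. Let $z'$ nodes be farther than $r$ from $O$. Choose the least $z\in\{0,1,2,4,\dots\}$ with $z\ge z'$, so $z\le2z'$. The optimal radius with $z$ outliers is at most $r$. Hence at most $2z'$ nodes are farther than $3r$ from $S$; this is trivial if $z\ge N$.

Integrating over $r$ gives $\mathrm{cost}(S)\le2\cdot3^{2\nu}\mathrm{cost}(O)$ for every $\nu$ and every length scale. Now apply $\mathrm{MSE}\le A\,\mathrm{cost}$ and Theorem 5.3. ∎

*Sequential MaxUncertainty* repeatedly labels a node of largest posterior variance. It ignores the weights, so it has no approximation guarantee for the MSE: all the weight may lie on a node it leaves out. It is nearly optimal for the worst node.

**Corollary 5.5.** *For the Matérn prior with $0<\nu<1$, the first $B$ labels $S$ of sequential MaxUncertainty satisfy*

$$\max_x\sigma_S^2(x)\le(4^\nu+o(1))\,P_\nu(B)\min_{|O|\le B}\max_x\sigma_O^2(x).$$

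*Proof.* Let $s>0$ be the left side, and let $x_1,\dots,x_{B+1}$ be the first $B+1$ choices. Variances decrease as labels are added, so the upper bound of Theorem 5.1 gives $\omega(x_i,x_j)\ge s$ for $i<j$. Two of these nodes share a nearest point of $O$. Since $\omega^{1/(2\nu)}$ is a metric, one of them has $\omega(x_i,O)\ge4^{-\nu}s$. Apply the lower bound of Theorem 5.1. ∎

## 6 Worst-case instances

**Matérn prior: the converse in Theorem 5.2.** Fix $\varepsilon>0$. By Theorem 5.1(ii), we can surround a node $x$ by at most $B-2$ *anchors*, all at distance at least $1$, whose labels leave variance at most $(1+o(1))/P_\nu(B)$ at $x$. Far away, place another anchor and a node $y$ at a small distance $t$ from it. Add distant isolated anchors until there are $B-1$ anchors in total.

Give $x$ weight $1$, give $y$ weight $(1-\varepsilon)t^{-2\nu}$, and give the anchors sufficiently large weights. A set of $B$ labels omits exactly one node. Omitting $y$ has clustering cost $1-\varepsilon$ and omitting $x$ has cost $1$. So the unique optimal clustering omits $y$.

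Write $k(t)$ for the kernel at distance $t$. As the groups move apart, the MSE of this clustering tends to $(1-\varepsilon)t^{-2\nu}(1-k(t)^2)$. This tends to $1-\varepsilon$ as $t\to0$, because $2(1-k(t))\sim t^{2\nu}$. Omitting $x$ instead gives MSE at most $(1+o(1))/P_\nu(B)$. Finally $\mathrm{OPT}_B>0$, since the kernel is strictly positive definite. Let $\varepsilon\to0$. ∎

**Gaussian prior.** The analysis in [DIA+22] uses the Gaussian kernel. For this kernel, clustering alone has no guarantee, however many extra labels it receives.

**Proposition 6.1.** *Let $K(x,y)=e^{-\|x-y\|^2/2}$ on $\mathbb R^2$. Let $\psi(0)=0$ and $\psi(r)>0$ for $r>0$. For every $M\ge3$, the ratio $\mathrm{MSE}(S)/\mathrm{OPT}_3$ is unbounded over instances, where $S$ minimizes $\sum_x\mu_x\psi(\operatorname{dist}(x,S))$ among sets of $M$ nodes.*

*Proof.* Take the nodes $(jt,0)$ for $1\le j\le M$, each of weight $2$, and the node $y=(t,t)$ of weight $1$. Every nearest-neighbor distance equals $t$, so $S$ omits $y$. The variable $f(y)-e^{-t^2/2}f(t,0)$ is uncorrelated with $f$ on the horizontal axis. Hence $\mathrm{MSE}(S)=1-e^{-t^2}$.

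Now label $y$, $(t,0)$ and $(Mt,0)$. Since $f$ is twice differentiable in mean square, linear interpolation gives $\mathrm{OPT}_3=O_M(t^4)$. Let $t\to0$. ∎

## 7 Conclusion

We determined how much clustering can lose in noiseless GP regression on propagated features.

- For Matérn priors with $\nu<1$, uncertainty and the truncated distance power $\omega$ agree up to $(1+o(1))P_\nu(B)$. This factor is exactly the worst-case price of matched clustering.
- For rough priors, $B$ cluster centers are within $O((\ln B)^\nu)$ of any $B$ linear measurements.
- For the Gaussian kernel, clustering alone can be arbitrarily bad.

The sharp constant is asymptotic in $B$, and our extremal instances have dimension of order $B$. For tangent kernels we prove only the upper bound on the price. The results do not cover classification losses or the training of finite-width GNNs.

## Appendix A: Neural tangent kernels are rough

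We use the form of the kernel in [GYK+20, CX21] and compare Taylor coefficients as in [CX21]. For unit vectors $x,y$, put $u=\langle x,y\rangle$ and

$$\kappa_0(u)=\tfrac12+\tfrac1\pi\arcsin u,\qquad \kappa_1(u)=u\,\kappa_0(u)+\tfrac1\pi\sqrt{1-u^2}.$$

With bias scale $\beta>0$, the kernel $\Theta_l$ for $l\ge1$ hidden layers is given by

$$\Sigma_0=u,\quad \Theta_0=u+\beta^2,\quad \Sigma_l=\kappa_1(\Sigma_{l-1}),\quad \Theta_l=\Sigma_l+\Theta_{l-1}\,\kappa_0(\Sigma_{l-1})+\beta^2.$$

All these series in $u$ have nonnegative coefficients, and $\kappa_0(0)=\frac12$. So $\Theta_l$ dominates $2^{1-l}(u+\beta^2)\kappa_0(u)$ coefficientwise. By the series for $\arcsin$, its $j$-th coefficient is at least $c(1+j)^{-3/2}$ for every $j\ge0$.

On the sphere, the kernel $K_1$ with $\nu=\frac12$ has coefficients

$$\int_1^\infty e^{-2s}\frac{(2s)^j}{j!}\rho(s)\,ds=O\big((1+j)^{-3/2}\big).$$

Each $u^j$ is a positive semidefinite kernel, so $C\Theta_l-K_1$ is positive semidefinite in every dimension, for some $C=C(l,\beta)$.

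Finally, $\kappa_1$ is $1$-Lipschitz, $\kappa_1(1)=1$, and $1-\kappa_0(u)=O(\sqrt{1-u})$. Induction on $l$ gives $\Theta_l(1)-\Theta_l(u)=O(\|x-y\|)$, as required.

## Appendix B: The inequalities of Theorem 5.1

Throughout the remaining appendices, constants may depend on $\nu$, $s_0$ and $\varepsilon$, but never on $d$ or the point set.

Let $Y\subset\mathbb R^d$ be finite. For $u:Y\to\mathbb R$, let $\|u\|_Y$ be the least number such that

$$\Big|\sum_{y\in Y}\alpha_yu(y)\Big|\le\|u\|_Y\,(\alpha^\top K_{s_0}\alpha)^{1/2}\quad\text{for all }\alpha\in\mathbb R^Y.$$

This is a norm. Suppose $x\notin S$ and $Y=S\cup\{x\}$. The variance $\sigma_S^2(x)$ is the minimum of $\alpha^\top K\alpha$ subject to $\alpha_x=1$. So for a rough prior,

$$\sigma_S^2(x)\ge\|\mathbf 1_x\|_Y^{-2}.\tag{1}$$

Let $G_s=(e^{-s\|y-y'\|^2})_{y,y'\in Y}$. For an integrable family of vectors $\beta_s\in\mathbb R^Y$, two applications of Cauchy–Schwarz give

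$$\Big\|\int_{s_0}^\infty G_s\beta_s\,ds\Big\|_Y^2\le\int_{s_0}^\infty\frac{\beta_s^\top G_s\beta_s}{\rho(s)}\,ds.\tag{2}$$

We will write $\mathbf 1_x$ as a radial function, controlled by (2), plus a small Lipschitz correction.

### B.1 Lipschitz corrections

**Lemma B.1.** *Let $\varepsilon>0$, $|Y|\le n$ and $0<r\le1$. If $|u|\le1$ and $u$ is $(1/r)$-Lipschitz on $Y$, then $\|u\|_Y^2\le C\,n^{1+\varepsilon}r^{-2\nu}$.*

*Proof.* Fix an integer $p\ge4/\varepsilon$. Let $\Pi$ be a $p\times d$ matrix of independent standard Gaussians, and put

$$I_\Pi(\alpha)=\int_{\xi\in\mathbb R^p,\ |\xi|^2\ge2s_0}\Big|\sum_y\alpha_ye^{i\langle\xi,\Pi y\rangle}\Big|^2|\xi|^{-p-2\nu}\,d\xi .$$

We have $\mathbb E\,e^{i\langle\xi,\Pi z\rangle}=e^{-|\xi|^2\|z\|^2/2}$. Polar coordinates with $s=|\xi|^2/2$ therefore give

$$\mathbb E\,I_\Pi(\alpha)=c_{p,\nu}\;\alpha^\top K_{s_0}\alpha.\tag{3}$$

Let $D=C_1n^{2/p}$, where $C_1\ge1$ is chosen below, and let $\ell=r/D\le1$. Let $\mathcal U$ be the class of $(1/\ell)$-Lipschitz functions $v:\mathbb R^p\to[-1,1]$. We claim that, for every $\Pi$,

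$$Z:=\sup_{v\in\mathcal U}\Big|\sum_y\alpha_yv(\Pi y)\Big|\le C\big(n\,\ell^{-2\nu}I_\Pi(\alpha)\big)^{1/2}.\tag{4}$$

*Localization.* Take $v\in\mathcal U$ and set $\ell_j=2^{-j}\ell$. Let $v^{(j)}$ be the convolution of $v$ with a standard mollifier of radius $\ell_j$. Put $v_0=v^{(0)}$ and $v_j=v^{(j)}-v^{(j-1)}$ for $j\ge1$. Then $v=\sum_jv_j$, and $|\partial^\gamma v_j|\le C_\gamma2^{-j}\ell_j^{-|\gamma|}$.

Let $\chi_j$ be the indicator of the $\ell_j$-neighborhood of $\Pi Y$, mollified at radius $\ell_j$. It equals $1$ on $\Pi Y$ and satisfies $|\partial^\gamma\chi_j|\le C_\gamma\ell_j^{-|\gamma|}$. Its support has volume at most $Cn\ell_j^p$. Hence

$$\int|\widehat{\chi_jv_j}(\xi)|^2|\xi|^{2k}\,d\xi\le Cn\,4^{-j}\ell_j^{\,p-2k}$$

for $k=0$ and $k=p+1$. By Hölder's inequality the same holds for $k=p/2+\nu$.

The continuous function $g=\sum_j\chi_jv_j$ agrees with $v$ on $\Pi Y$. Since $\nu<1$, the series $\sum_j2^{-j(1-\nu)}$ converges, and so

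$$\int|\hat g|^2|\xi|^{p+2\nu}\,d\xi\le Cn\,\ell^{-2\nu},\qquad \|g\|_{L^1}\le Cn\,\ell^p.$$

*Splitting frequencies.* Split $g$ into its parts with $|\xi|^2\ge2s_0$ and $|\xi|^2<2s_0$. By Fourier inversion and Cauchy–Schwarz, the first part contributes at most $C(n\ell^{-2\nu}I_\Pi(\alpha))^{1/2}$ to the sum in (4).

The second part and its gradient are bounded by $C\|g\|_{L^1}\le CnD^{-p}$. This is at most $\frac12$ when $C_1$ is large. So the second part lies in $\frac12\mathcal U$ and contributes at most $Z/2$. Since $Z$ is finite, (4) follows.

*Choosing the projection.* For $z\ne0$ we have $\Pr(\|\Pi z\|<\|z\|/D)\le D^{-p}\le n^{-2}$. So with probability at least $\frac12$, no distance in $Y$ shrinks by a factor greater than $D$. On this event, Lipschitz extension and truncation give $v\in\mathcal U$ with $u=v\circ\Pi$ on $Y$. Then (4) yields

$$\Big|\sum_y\alpha_yu(y)\Big|^2\le Cn\,\ell^{-2\nu}I_\Pi(\alpha).$$

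Take expectations, and use (3) and $\ell^{-2\nu}\le Cn^{\varepsilon}r^{-2\nu}$. ∎

### B.2 A Blaschke product

For large $L$ and $L^2\le J\le\infty$, define

$$\Delta=\frac\pi L,\qquad u_j=\big(j-\tfrac12\big)\Delta,\qquad a_j=\cosh u_j,\qquad b(z)=\prod_{j=1}^{J}\frac{a_j-z}{a_j+z}.$$

The product converges, $b(0)=1$, and $|b|\le1$ on $\operatorname{Re}z\ge0$.

**Lemma B.2.**

*(a) The functions $t\mapsto b(it/L)$ have uniformly bounded derivatives. As $L\to\infty$, they and their derivatives converge pointwise to $e^{-it}$ and its derivative.*

*(b) If $J=\infty$, then $|b(a)|+|b'(a)|\le e^{-\pi L/2+O(\ln L)}$, uniformly for $a\ge1$.*

*(c) For every $j\le J$, we have $\prod_{i\le J,\,i\ne j}\frac{a_i+a_j}{|a_i-a_j|}\le e^{\pi L/2}$.*

*Proof.* (a) We have $b(it/L)=e^{-i\phi(t)}$, where $\phi(t)=2\sum_j\arctan\frac{t}{La_j}$. Put $q_L=\frac2L\sum_j a_j^{-1}$. Then

$$\frac{q_L}{1+t^2/L^2}\le\phi'(t)\le q_L.$$

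The Riemann sum $q_L$ tends to $\frac2\pi\int_0^\infty\frac{du}{\cosh u}=1$.

For the other two parts, let $w(t)=-\ln\tanh(t/2)$. This function is positive and decreasing on $(0,\infty)$, and

$$\int_0^\infty w(t)\,dt=2\sum_{k\text{ odd}}k^{-2}=\frac{\pi^2}{4}.$$

For $a=\cosh v$,

$$\frac{|a_j-a|}{a_j+a}=\exp\big(-w(|v-u_j|)-w(|v+u_j|)\big).\tag{5}$$

When $J=\infty$, the points $\pm u_j$ form a full grid of spacing $\Delta$.

(b) Omitting one factor of $b$ removes two grid points. The $k$-th remaining point on either side of $v$ is then within $(k+2)\Delta$ of $v$. So the product of the remaining factors has modulus at most

$$\exp\Big(-2\sum_{k\ge3}w(k\Delta)\Big)\le\exp\Big(-\frac2\Delta\int_{3\Delta}^\infty w\Big)=e^{-\pi L/2+O(\ln L)}.$$

This bounds $|b(a)|$. The derivative of the $j$-th factor has modulus at most $2/a_j$, and $\sum_j2/a_j=O(L)$. This bounds $|b'(a)|$.

(c) By (5) with $v=u_j$, the logarithm of the product is at most $2\sum_{k\ge1}w(k\Delta)\le\frac2\Delta\cdot\frac{\pi^2}4=\frac{\pi L}2$. ∎

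### B.3 The radial function

**Lemma B.3.** *Fix $\varepsilon>0$. For large $L$ there is a real integrable function $m$, supported in $[s_0,\infty)$, such that $h(a)=\int e^{-sa}m(s)\,ds$ satisfies*

$$h(0)=1,\qquad\int \frac{m(s)^2}{\rho(s)}\,ds\le(1+\varepsilon)\,2\Gamma(1-\nu)L^\nu .$$

*Moreover, on $[1,\infty)$ the function $r\mapsto h(r^2)$ is bounded by $\delta$ and is $\delta$-Lipschitz, where $\delta=e^{-\pi L/2+O(\ln L)}$.*

*Proof.* Approximating $\nu(1+\sigma)^{-1-\nu}$, choose a real $\varphi\in C_c^\infty(0,\infty)$ with

$$\int\varphi=1,\qquad\int\varphi(\sigma)^2(1+\sigma)^{1+\nu}\,d\sigma<(1+\varepsilon)\nu.$$

Let $H$ be its Laplace transform, and let $\sigma_0=\min\operatorname{supp}\varphi>0$. Take $J=\infty$.

The function $e^{\sigma_0z}H(z)\,b(z/L)$ lies in the Hardy space $H^2$ of the right half-plane. By the Paley–Wiener theorem, $H(z)b(z/L)$ is the Laplace transform of a function $m_L\in L^2$ supported in $[\sigma_0,\infty)$. This function is real because its transform is real on the positive axis.

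By Lemma B.2(a) and dominated convergence, $H(it)b(it/L)\to H(it)e^{-it}$ in $L^2(dt)$, and likewise for the first derivatives. Plancherel's theorem gives

$$\int(1+\sigma^2)\,|m_L(\sigma)-\varphi(\sigma-1)|^2\,d\sigma\to0.$$

In particular $m_L$ is integrable. Since $1+\nu<2$, we also get $\int m_L^2\,\sigma^{1+\nu}d\sigma\le(1+\varepsilon)\nu$ for large $L$.

Set $m(s)=m_L(s/L)/L$. Its support lies in $[\sigma_0L,\infty)\subset[s_0,\infty)$, and

$$\int \frac{m^2}{\rho}=\frac{2\Gamma(1-\nu)}{\nu}\,L^\nu\int m_L^2\,\sigma^{1+\nu}d\sigma\le(1+\varepsilon)\,2\Gamma(1-\nu)L^\nu.$$

Finally $h(a)=H(La)\,b(a)$, so $h(0)=1$. The last assertion follows from Lemma B.2(b) and the bound $|H(La)|+|H'(La)|\le Ce^{-\sigma_0La}$. ∎

### B.4 Completing the proof

For the upper bound in (i), predict $f(x)$ by the nearest label or by zero.

For the lower bound, assume $x\notin S$. Put $Y=S\cup\{x\}$ and $r=\min(1,\operatorname{dist}(x,S))$, so that $\omega(x,S)=r^{2\nu}$. Apply Lemma B.3 with $L=(1+2\varepsilon)\ln B/\pi$. Then $\delta^2=B^{-1-2\varepsilon+o(1)}$.

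Let $g(y)=h(\|y-x\|^2/r^2)$. Apply (2) with $\beta_s=r^2m(r^2s)\mathbf 1_x$, which vanishes for $s<s_0$ because $r\le1$. This gives

$$\|g\|_Y^2\le(1+\varepsilon)\,2\Gamma(1-\nu)L^\nu r^{-2\nu}.$$

The function $g-\mathbf 1_x$ vanishes at $x$. It is bounded by $\delta$ and is $(\delta/r)$-Lipschitz on $Y$. Lemma B.1 gives

$$\|g-\mathbf 1_x\|_Y^2\le C\delta^2(B+1)^{1+\varepsilon}r^{-2\nu}=o(1)\,r^{-2\nu}.$$

By the triangle inequality, $\|\mathbf 1_x\|_Y^2\le(1+O(\varepsilon))P_\nu(B)\,r^{-2\nu}$ for large $B$. Now use (1) and let $\varepsilon\to0$. This proves (i).

For the Matérn prior, apply (i) to $e^{\kappa/s_0}K$ and let $s_0\to\infty$. This gives the inequalities in (ii). ∎

## Appendix C: Sharpness in Theorem 5.1(ii)

Fix $0<\varepsilon<1$. Put $L=(1-\varepsilon)\ln B/\pi$, $J=\lceil L^2\rceil$ and $q=\lfloor B/J\rfloor$. For each $j\le J$, place $q$ points at distance $\sqrt{a_j}\ge1$ from the origin. Choose all $qJ$ directions mutually orthogonal, and let $S$ be the resulting set. Let $\bar f_j$ be the average label in group $j$.

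Expand in partial fractions:

$$\frac{b(z)}z=\frac1z-\sum_{j\le J}\frac{\alpha_j}{z+a_j},\qquad \alpha_j=2\prod_{i\ne j}\frac{a_i+a_j}{a_i-a_j}.$$

Thus $b(z)/z$ is the Laplace transform of $\Psi(s)=1-\sum_j\alpha_je^{-sa_j}$.

Write $\tilde\rho(s)=e^{-\kappa/s}\rho(s)$. This is a bounded probability density with $\tilde\rho\le\rho$. Distinct points in groups $i$ and $j$ have squared distance $a_i+a_j$, so

$$\sigma_S^2(0)\le\mathbb E\Big(f(0)-\sum_j\alpha_j\bar f_j\Big)^2\le\int_0^\infty\Psi^2\tilde\rho\,ds+\frac1q\sum_j\alpha_j^2.\tag{6}$$

By Lemma B.2(c), the last term is $O(J^2e^{\pi L}/B)=O(L^4B^{-\varepsilon})=o(L^{-\nu})$. We split the integral at $s=\eta L$, for a small fixed $\eta>0$.

**The range $s\ge\eta L$.** The function $\Psi(L\sigma)-\mathbf 1_{\sigma>1}$ on $(0,\infty)$ has Fourier transform $(b(it/L)-e^{-it})/(it)$. By Lemma B.2(a), this tends to zero pointwise and is bounded by $C\min(1,1/|t|)$. So it tends to zero in $L^2$, and

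$$\int_{\eta L}^\infty\Psi^2\tilde\rho\,ds\le(1+o(1))\int_L^\infty\rho\,ds=\frac{1+o(1)}{2\Gamma(1-\nu)L^\nu}.\tag{7}$$

**The range $s<\eta L$.** Let $0<\gamma\le1$ and $|t|\le L$. For large $L$, at least $L/5$ of the $a_j$ lie in $[1+|t|,\,2(1+|t|)]$, because $\operatorname{arccosh}$ increases by at least $\ln2$ across this interval. For each of them,

$$\Big|\frac{a_j-\gamma-it}{a_j+\gamma+it}\Big|^2=1-\frac{4a_j\gamma}{(a_j+\gamma)^2+t^2}\le\exp\Big(-\frac{2\gamma}{5(1+|t|)}\Big).$$

Hence $|b(\gamma+it)|^2\le e^{-c\gamma L/(1+|t|)}$. Apply Plancherel's theorem, treating $|t|\le1$, $1<|t|\le L$ and $|t|>L$ separately:

$$\int_0^\infty\Psi^2e^{-2\gamma s}\,ds=\frac1{2\pi}\int\frac{|b(\gamma+it)|^2}{\gamma^2+t^2}\,dt\le C\Big(\frac{e^{-c\gamma L/2}}\gamma+\frac1{\gamma L}+\frac1L\Big)\le\frac{C'}{\gamma^2L}.$$

Taking $\gamma=1/T$ gives $\int_0^T\Psi^2\,ds\le CT^2/L$ for all $T\ge1$. Summing over $[0,1]$ and the dyadic intervals up to $\eta L$ gives

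$$\int_0^{\eta L}\Psi^2\tilde\rho\,ds\le C/L+C\eta^{1-\nu}L^{-\nu}.\tag{8}$$

Combine (6), (7) and (8). Let $B\to\infty$, and then $\eta,\varepsilon\to0$. This gives $\sigma_S^2(0)\le(1+o(1))/P_\nu(B)$. ∎

## Appendix D: Proof of Theorem 5.3

The left inequality follows from $\tau_B\le\mathrm{OPT}_B\le AQ_B$. For the right inequality we need a matrix form of Theorem 5.1.

**Lemma D.1.** *Let $2\le|Y|\le n$ and $\omega_y=\omega(y,Y\setminus\{y\})$. Then*

$$\sum_{y\in Y}\alpha_y^2\,\omega_y\le C(\ln n)^\nu\;\alpha^\top K_{s_0}\alpha\quad\text{for all }\alpha\in\mathbb R^Y.$$

*Proof.* Put $L=\max(s_0,2\ln n)$. Let $\ell_y$ be the largest integer power of $2$ with $\ell_y^{2\nu}\le\omega_y$. Let $m_y$ be the uniform probability density on $[L/\ell_y^2,\,2L/\ell_y^2]$, and put

$$h_y(z)=\int e^{-s\|z-y\|^2}m_y(s)\,ds.$$

Given $t\in\mathbb R^Y$, let $\beta_s=(t_ym_y(s))_{y\in Y}$. If $m_y(s)\neq0$, then $G_s(y,y')\le e^{-L}\le1/n$ for all $y'\ne y$. Hence $\beta_s^\top G_s\beta_s\le2|\beta_s|^2$, and (2) gives

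$$\Big\|\sum_yt_yh_y\Big\|_Y^2\le CL^\nu\sum_y\frac{t_y^2}{\omega_y}.$$

On $Y$, the function $h_y-\mathbf 1_y$ is bounded by $e^{-L}$ and is $(2Le^{-L}/\ell_y)$-Lipschitz. Lemma B.1 with $\varepsilon=1$ gives

$$\|h_y-\mathbf 1_y\|_Y^2\le \frac{Cn^2L^2e^{-2L}}{\omega_y}\le \frac{C'}{n\,\omega_y}.$$

By the triangle inequality and Cauchy–Schwarz, $\|t\|_Y^2\le CL^\nu\sum_yt_y^2/\omega_y$. Take $t_y=\alpha_y\omega_y$ and use the definition of $\|t\|_Y$. ∎

Fix $B$ linear measurements attaining $\tau_B$. Let $e_x$ be the variance of $f(x)$ given them, so that $\sum_x\mu_xe_x=\tau_B$. Let $R=C(\ln(2B+1))^\nu$ be the factor in Lemma D.1 for $n=2B+1$. We construct a random set $S$, with $|S|\le B$ always, such that

$$\mathbb E\,\omega(x,S)\le12R\,e_x\quad\text{for every }x\in V.\tag{9}$$

Summing (9) with the weights $\mu_x$ proves the theorem.

**Step 1: counting dimensions.** We claim that for $Y\subset V$ with $2\le|Y|\le2B+1$,

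$$|Y|-B\le\sum_{y\in Y}\frac{R\,e_y}{\omega(y,Y\setminus\{y\})}.\tag{10}$$

Let $K_Y$ and $W$ be the prior and posterior covariance matrices on $Y$. Their difference has rank at most $B$, so their quadratic forms agree on a subspace of dimension at least $|Y|-B$. Lemma D.1 and roughness give $RK_Y\succeq\Omega:=\operatorname{diag}(\omega_y)$. So the positive semidefinite matrix $R\,\Omega^{-1/2}W\Omega^{-1/2}$ has at least $|Y|-B$ eigenvalues that are at least $1$. Its trace is the right side of (10).

**Step 2: a shortlist.** Scan the nodes in increasing order of $e_x$. Put the first node in a set $T$. Add each later node $x$ if $\omega(x,T)>4Re_x$ at that time. The final set has two properties.

- Every $x\in V$ has a representative $t(x)\in T$ with $\omega(x,t(x))\le4Re_x$ and $e_{t(x)}\le e_x$.
- Distinct $y,y'\in T$ satisfy $\omega(y,y')>4R\max(e_y,e_{y'})$.

By the second property, each term in (10) is less than $\frac14$ when $Y\subset T$. A subset of size $2B+1$ would therefore violate (10), so $|T|\le2B$. If $|T|\le B$, then $S=T$ satisfies (9).

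**Step 3: meeting the budget.** Otherwise put $k=|T|-B\ge1$ and

$$p_y=\frac{2R\,e_y}{\omega(y,T\setminus\{y\})}<\frac12\qquad(y\in T).$$

By (10), $\sum_{y\in T}p_y\ge2k$.

Join each point of $T$ to its nearest neighbor in $T$, breaking ties by a fixed order on pairs. The resulting graph is a forest, so it has a proper two-coloring. One color class $U$ satisfies $\sum_{y\in U}p_y\ge k$.

Lay half-open intervals of lengths $p_y$, for $y\in U$, end to end on the line. Delete $y$ from $T$ if its interval meets $\zeta+\mathbb Z$, where $\zeta$ is uniform on $[0,1)$. Each $y\in U$ is deleted with probability $p_y$, and at least $k$ points are always deleted. The remaining set $S$ therefore has at most $B$ points.

The nearest neighbor of a deleted point has the other color, so it stays in $S$. Hence $\mathbb E\,\omega(y,S)\le2Re_y$ for every $y\in T$. Since $\omega^{1/(2\nu)}$ is a metric and $2\nu<2$, every $x\in V$ satisfies

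$$\mathbb E\,\omega(x,S)\le2\,\omega(x,t(x))+2\,\mathbb E\,\omega(t(x),S)\le8Re_x+4Re_x.$$

This is (9). ∎
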